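# A Short Convergence Proof for Empirical Group Distributionally Robust Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we give a short proof of the main theorem of Yu, Cai, Jiang and Zhang (2024). It states that their algorithm ALEG for empirical Group Distributionally Robust Optimization (GDRO) over $m$ groups has expected duality gap $\mathcal O\big(\frac1S\sqrt{\frac{\ln m}{K}}\big)$ after $S$ epochs of $K$ iterations. The difficulty is that the point attaining the gap depends on all the samples. Existing analyses deal with this by running a second, fictitious algorithm on the gradient noise and bounding its regret. We take conditional expectations of that point instead. This removes the second algorithm, its regret bound and the estimate of the noise. What remains is to add four inequalities and sum over the iterations. The proof is self-contained, keeps the original assumptions and constant, and admits larger learning rates.

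## 1. Introduction

Group Distributionally Robust Optimization (GDRO) seeks one model that performs well on each of several populations (Sagawa et al., 2020; Zhang et al., 2023). When group $i$ is given by samples $\xi_{i1},\dots,\xi_{in_i}$, the problem is

$$
\min_{\mathbf w\in\mathcal W}\max_{i\in[m]}\Big\{R_i(\mathbf w):=\frac1{n_i}\sum_{j=1}^{n_i}\ell(\mathbf w;\xi_{ij})\Big\},\tag{1}
$$

where $\ell$ is a loss function. We write $\bar n=\frac1m\sum_i n_i$ for the mean group size. Weighting the groups by a point of the probability simplex $\Delta_m$ turns (1) into the saddle-point problem

$$
\min_{\mathbf w\in\mathcal W}\max_{\mathbf q\in\Delta_m}\Big\{F(\mathbf w,\mathbf q):=\sum_{i=1}^m q_iR_i(\mathbf w)\Big\}.\tag{2}
$$

Yu et al. (2024) solve (2) with ALEG, a version of the variance-reduced mirror prox method of Alacaoglu and Malitsky (2022) that draws one sample from every group in each iteration. Their main result, Theorem 4.4, bounds the expected duality gap and leads to a complexity of $\mathcal O\big(\frac{m\sqrt{\bar n\ln m}}{\varepsilon}\big)$.

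The proof would be easy if the output were compared with a fixed point $\mathbf z$, because the gradient noise would then vanish in expectation. The duality gap, however, compares the output with its best response, which is correlated with every sample. The established remedy is the *ghost iterate* of Nemirovski et al. (2009). One runs an auxiliary mirror descent on the noise, bounds its regret by the squared norms of the noise, and then estimates those norms.

Our proof keeps the random comparator $\mathbf z$ and considers its conditional mean $\mathbf u_t$ given the samples drawn before iteration $t$. Let $\mathbf d_t$ be the stochastic correction that ALEG applies in that iteration. By the tower rule, the expected contribution of the noise is exactly

$$
\mathbb E\langle\mathbf d_t,\mathbf u_{t+1}-\mathbf u_t\rangle .
$$

This has the same form as the error $\langle\mathbf d_t,\mathbf y_t-\mathbf x_{t+1}\rangle$ between the two points computed in a mirror prox step. The same Young inequality therefore handles both terms. The extra cost is an increment of the distance-generating function along $(\mathbf u_t)$, and these increments sum to at most $1$.

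The algorithm and the rate are due to Yu et al. (2024), and our contribution is the proof. We do not treat their further results on minimax excess risk optimization.

## 2. Related Work

This section describes the earlier analyses and the origin of the tools we use.

### 2.1 Empirical GDRO

Stochastic mirror descent solves (2) with complexity $\mathcal O\big(\frac{m\ln m}{\varepsilon^2}\big)$ (Nemirovski et al., 2009). Carmon and Hausler (2022) improve the dependence on $\varepsilon$ by ball oracle acceleration. Yu et al. (2024) observe that sampling from all groups at once gives a stochastic gradient with Lipschitz constant $\mathcal O(\sqrt{\ln m})$. Lemma 4.1 below is their observation, and we include its short calculation.

### 2.2 Finite-Sum Convex-Concave Optimization

Mirror prox is due to Nemirovski (2004), and its stochastic version to Juditsky et al. (2011). Carmon et al. (2019) combine it with variance reduction. They use a proximal term anchored at a reference point to absorb the stochastic error, as we do, and they use ghost iterates to exchange maximum and expectation.

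The analysis closest to that of ALEG is Theorem 3.6 in the arXiv version of Alacaoglu and Malitsky (2022). They derive a recursion for a Lyapunov function over epochs, evaluate it at a solution to control the accumulated variance, and insert the result into the ghost iterate bound. Yu et al. (2024) follow this route, with learning rates small enough to absorb the variance directly.

Both devices remain in use. The Lyapunov recursion underlies the extensions to hierarchical problems by Dvurechensky et al. (2026a,b), and Horwitz et al. (2026) analyze stochastic mirror prox with ghost iterates.

### 2.3 Martingales of Conditional Means

It is classical that a bounded strongly convex function limits the quadratic variation of a martingale. This fact appears in repeated games with incomplete information (Aumann and Maschler, 1995) and in the work of Pisier (1975) on uniformly convex spaces. Pairing the increments of two martingales, as in (16) below, is the usual step in the duality between martingale type and cotype.

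Russo and Van Roy (2016) bound Bayesian regret by following the posterior of the optimal action. Lattimore and Szepesvári (2019, Theorem 3) extend this to general Bregman divergences, with the same telescoping that we use. Rakhlin and Sridharan (2017) study the equivalence between martingale inequalities and regret bounds. None of these ideas is ours. We have not seen them used to replace ghost iterates in a variance-reduced saddle-point method.

### 2.4 Proof Comparisons

Table 1 lists the components of each proof. The first two rows are the substantive change. The last row is a saving in bookkeeping, since the Lyapunov recursion becomes the one-line count (18).

**Table 1.** Components used to bound the expected duality gap.

| Component | Alacaoglu and Malitsky (2022) | Yu et al. (2024) | This paper |
|---|:-:|:-:|:-:|
| Auxiliary algorithm and its regret bound | yes | yes | no |
| Bound on the norm of the gradient noise | yes | yes | no |
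| Stability estimate at a solution | yes | no† | no |
| Lyapunov recursion over epochs | yes | yes | no |

† Such an estimate is proved there, but the bound in expectation does not need it.

## 3. Preliminaries

We work in the setting of Yu et al. (2024), with $m\ge2$ so that $\ln m>0$.

### 3.1 Notations

Let $[n]=\{1,\dots,n\}$. The set $\mathcal W$ lies in a finite-dimensional space with norm $\|\cdot\|_w$ and dual norm $\|\cdot\|_{w,*}$. Points of $\mathcal Z=\mathcal W\times\Delta_m$ are written $\mathbf z=(\mathbf w;\mathbf q)$, and

$$
\nabla F(\mathbf z):=\big(\nabla_{\mathbf w}F(\mathbf w,\mathbf q);\,-\nabla_{\mathbf q}F(\mathbf w,\mathbf q)\big).
$$

The $\mathcal O$ notation treats the quantities $D_w$, $L$ and $G$ below as constants.

### 3.2 Definitions and Assumptions

**Definition 3.1** (Nemirovski et al., 2009). Let $h$ be a continuous convex function on a closed convex set $X$, and let $X^o$ be the set of points at which $h$ has a subgradient. Then $h$ is a *distance-generating function* if $X^o$ is convex and $h$ is continuously differentiable and strongly convex on $X^o$.

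The set $X^o$ contains the relative interior of $X$, so it is dense in $X$.

**Assumption 3.2** (Bounded domain). The set $\mathcal W$ is closed and convex. It has a distance-generating function $\psi_w$ with $\max_{\mathcal W}\psi_w-\min_{\mathcal W}\psi_w\le D_w^2$.

**Assumption 3.3** (Smoothness and Lipschitz continuity). On $\mathcal W$, each gradient $\nabla\ell(\cdot;\xi_{ij})$ is $L$-Lipschitz and has dual norm at most $G$.

**Assumption 3.4** (Convexity). Each $R_i$ is convex. The individual losses need not be.

Like Yu et al., we take the modulus of strong convexity of $\psi_w$ with respect to $\|\cdot\|_w$ to be $1$. This is achieved by dividing $\psi_w$ and $D_w^2$ by the modulus, which does not change the algorithm.

### 3.3 Bregman Setups

On $\mathcal Z$ we use

$$
\psi(\mathbf z)=\frac{\psi_w(\mathbf w)}{2D_w^2}+\frac{\sum_iq_i\ln q_i}{2\ln m},
\qquad
\|\mathbf z\|^2=\frac{\|\mathbf w\|_w^2}{2D_w^2}+\frac{\|\mathbf q\|_1^2}{2\ln m}.\tag{3}
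$$

The dual norm is given by $\|(\mathbf a;\mathbf b)\|_*^2=2D_w^2\|\mathbf a\|_{w,*}^2+2\ln m\,\|\mathbf b\|_\infty^2$.

The negative entropy is $1$-strongly convex for $\|\cdot\|_1$ and has range $\ln m$. Hence $\psi$ is a $1$-strongly convex distance-generating function for $\|\cdot\|$, and $\max\psi-\min\psi\le1$. Its Bregman divergence satisfies

$$
B(\mathbf z,\mathbf x):=\psi(\mathbf z)-\psi(\mathbf x)-\langle\nabla\psi(\mathbf x),\mathbf z-\mathbf x\rangle\ \ge\ \tfrac12\|\mathbf z-\mathbf x\|^2
\qquad(\mathbf z\in\mathcal Z,\ \mathbf x\in\mathcal Z^o).\tag{4}
$$

The accuracy of $\bar{\mathbf z}=(\bar{\mathbf w};\bar{\mathbf q})$ is measured by the duality gap

$$
\epsilon(\bar{\mathbf z}):=\max_{(\mathbf w;\mathbf q)\in\mathcal Z}\big[F(\bar{\mathbf w},\mathbf q)-F(\mathbf w,\bar{\mathbf q})\big]\ \ge0.\tag{5}
$$

## 4. Algorithm for Empirical GDRO

We recall ALEG in Section 4.1 and state its guarantee in Section 4.2.

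### 4.1 The ALEG Algorithm

A *group sample* $\xi=(\xi_1,\dots,\xi_m)$ consists of one uniformly chosen sample from each group. It gives the stochastic gradient

$$
\nabla F(\mathbf z;\xi):=\Big(\sum_{i=1}^mq_i\nabla\ell(\mathbf w;\xi_i);\ -\big(\ell(\mathbf w;\xi_i)\big)_{i\in[m]}\Big),\tag{6}
$$

whose mean is $\nabla F(\mathbf z)$ by linearity.

**Lemma 4.1.** *For every $\xi$, the map $\nabla F(\cdot;\xi)$ is $L_z$-Lipschitz, where*

$$
L_z:=2D_w\max\Big\{\sqrt{2D_w^2L^2+G^2\ln m},\ G\sqrt{2\ln m}\Big\}=\mathcal O(\sqrt{\ln m}).
$$

We state the algorithm with the parameters prescribed in the theorem of Yu et al., namely epoch length $K$ and weights $1/K$. The learning rates $\eta_k^s>0$ may vary, and each may be a function of the samples drawn in earlier iterations.

---

**Algorithm 1.** ALEG (Yu et al., 2024)

Set $\mathbf z_0=\arg\min_{\mathcal Z}\psi$ and $\mathbf z_0^0=\mathbf z_1^{-1}=\dots=\mathbf z_K^{-1}=\mathbf z_0$.

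For $s=0,\dots,S-1$:

1. Form the snapshot $\mathbf z^s=\frac1K\sum_{j=1}^K\mathbf z_j^{s-1}$ and the mirror snapshot $\nabla\psi(\bar{\mathbf z}^s)=\frac1K\sum_{j=1}^K\nabla\psi(\mathbf z_j^{s-1})$. Compute $\nabla F(\mathbf z^s)$.

2. For $k=0,\dots,K-1$, draw a fresh group sample $\xi_k^s$ and set

$$
\begin{aligned}
\mathbf z_{k+1/2}^s&=\arg\min_{\mathbf z\in\mathcal Z}\Big\{\eta_k^s\langle\nabla F(\mathbf z^s),\mathbf z\rangle+\tfrac1KB(\mathbf z,\bar{\mathbf z}^s)+\big(1-\tfrac1K\big)B(\mathbf z,\mathbf z_k^s)\Big\},\\
\mathbf g_k^s&=\nabla F(\mathbf z_{k+1/2}^s;\xi_k^s)-\nabla F(\mathbf z^s;\xi_k^s)+\nabla F(\mathbf z^s),\\
\mathbf z_{k+1}^s&=\arg\min_{\mathbf z\in\mathcal Z}\Big\{\eta_k^s\langle\mathbf g_k^s,\mathbf z\rangle+\tfrac1KB(\mathbf z,\bar{\mathbf z}^s)+\big(1-\tfrac1K\big)B(\mathbf z,\mathbf z_k^s)\Big\}.
\end{aligned}
$$

3. Set $\mathbf z_0^{s+1}=\mathbf z_K^s$.

Return $\mathbf z_S=(\mathbf w_S;\mathbf q_S)=\frac1H\sum_{s,k}\eta_k^s\,\mathbf z_{k+1/2}^s$, where $H=\sum_{s,k}\eta_k^s$.

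---

Only the vector $\nabla\psi(\bar{\mathbf z}^s)$ enters the updates, because $B(\mathbf z,\bar{\mathbf z}^s)$ equals $\psi(\mathbf z)-\langle\nabla\psi(\bar{\mathbf z}^s),\mathbf z\rangle$ up to a constant.

### 4.2 Theoretical Guarantee

The following theorem contains Theorem 4.4 of Yu et al. (2024). All proofs are in Appendix A.

**Theorem 4.2.** *Let Assumptions 3.2–3.4 hold, and let $\eta_k^s\le\frac1{L_z\sqrt{2K}}$ for all $s,k$. Then Algorithm 1 satisfies*

$$
\mathbb E\big[H\,\epsilon(\mathbf z_S)\big]\le3.\tag{7}
$$

*In particular, if $\frac1{10L_z\sqrt K}\le\eta_k^s\le\frac1{L_z\sqrt{5K}}$, then*

$$
\mathbb E[\epsilon(\mathbf z_S)]\le\frac{30L_z}{S\sqrt K}=\mathcal O\Big(\frac1S\sqrt{\frac{\ln m}K}\Big).\tag{8}
$$

**Remark 4.3.** The constant $5$ in the original range arises as $1+4$. The mirror prox step contributes $1$, and bounding the noise by the triangle inequality contributes $4$. Our proof never takes the norm of the noise, so the constant becomes $1+1$.

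**Corollary 4.4.** *With $K=\Theta(\bar n)$ and the learning rates in (8), Algorithm 1 reaches expected duality gap $\varepsilon$ with computation complexity $\mathcal O\big(m\bar n+\frac{m\sqrt{\bar n\ln m}}{\varepsilon}\big)$.*

The term $m\bar n$ is the cost of the first full gradient, which every run of ALEG pays. It is absent from Corollary 4.6 of Yu et al. because $S$ is not rounded to an integer there. The second term absorbs it whenever $\varepsilon=\mathcal O(\sqrt{\ln m/\bar n})$.

## 5. Conclusion

We have proved the convergence theorem for ALEG without an auxiliary algorithm. Conditioning the best response on the past turns the noise term into a second mirror prox error, and the proximal term pays for both errors within the same iteration. The argument uses only two properties of the stochastic gradient, its unbiasedness and its Lipschitz continuity.

## A. Analysis for Empirical GDRO

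Section A.1 records two standard inequalities and proves Lemma 4.1. Section A.2 treats one iteration, and Section A.3 sums over the iterations.

### A.1 Preparations

By Young's inequality and (4), every dual vector $\mathbf d$ satisfies

$$
|\langle\mathbf d,\mathbf z-\mathbf x\rangle|\le\tfrac12\|\mathbf d\|_*^2+B(\mathbf z,\mathbf x)\qquad(\mathbf z\in\mathcal Z,\ \mathbf x\in\mathcal Z^o).\tag{9}
$$

Next, suppose that $f-\psi$ is affine and that $\mathbf x$ minimizes $f$ over $\mathcal Z$. Then $\mathbf x\in\mathcal Z^o$ and

$$
f(\mathbf x)+B(\mathbf z,\mathbf x)\le f(\mathbf z)\qquad(\mathbf z\in\mathcal Z).\tag{10}
$$

Indeed, the right side minus the left side is $\langle\nabla f(\mathbf x),\mathbf z-\mathbf x\rangle$, which is nonnegative by first-order optimality. Taking $f=\psi$ gives $B(\mathbf z,\mathbf z_0)\le1$.

*Proof of Lemma 4.1.* Let $a=\|\mathbf w-\mathbf w'\|_w$ and $b=\|\mathbf q-\mathbf q'\|_1$. The first block of $\nabla F(\mathbf z;\xi)-\nabla F(\mathbf z';\xi)$ is

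$$
\sum_iq_i\big[\nabla\ell(\mathbf w;\xi_i)-\nabla\ell(\mathbf w';\xi_i)\big]+\sum_i(q_i-q_i')\nabla\ell(\mathbf w';\xi_i),
$$

which has dual norm at most $La+Gb$. Each entry of the second block is at most $Ga$ in absolute value. The squared dual norm of the whole difference is therefore at most

$$
2D_w^2(La+Gb)^2+2G^2a^2\ln m
\le(4D_w^2L^2+2G^2\ln m)\,a^2+4D_w^2G^2b^2
\le L_z^2\Big(\frac{a^2}{2D_w^2}+\frac{b^2}{2\ln m}\Big).
$$

The last expression equals $L_z^2\|\mathbf z-\mathbf z'\|^2$. ∎

### A.2 Variance-Reduced Routine

Number the iterations by $t=sK+k\in\{0,\dots,T-1\}$, where $T=SK$ and $0\le k<K$. Write $\mathbf x_t,\mathbf y_t,\mathbf x_{t+1}$ for $\mathbf z_k^s,\mathbf z_{k+1/2}^s,\mathbf z_{k+1}^s$, and index $\eta_t,\xi_t,\mathbf g_t$ in the same way. Put $\mathbf x_j=\mathbf z_0$ for $j<0$.

Let $\mathbb E_t$ denote expectation given $\xi_0,\dots,\xi_{t-1}$. These samples determine $\eta_t$, $\mathbf z^s$, $\mathbf x_t$ and $\mathbf y_t$. There are finitely many sample sequences, so all expectations are finite averages.

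The snapshots of epoch $s$ are averages over $\mathbf x_{sK-K+1},\dots,\mathbf x_{sK}$. Hence, up to a constant, the proximal term in both updates is

$$
P_t(\mathbf z):=\Big(1-\frac1K\Big)B(\mathbf z,\mathbf x_t)+\frac1{K^2}\sum_{j=0}^{K-1}B(\mathbf z,\mathbf x_{sK-j}).\tag{11}
$$

The weights in (11) sum to $1$, so $P_t-\psi$ is affine and (10) applies to both updates.

The linear terms of the two updates differ by

$$
\mathbf d_t:=\eta_t\big(\mathbf g_t-\nabla F(\mathbf z^s)\big)=\eta_t\big(\nabla F(\mathbf y_t;\xi_t)-\nabla F(\mathbf z^s;\xi_t)\big).
$$

Assume $\eta_t^2L_z^2\le\frac1{2K}$, as in Theorem 4.2. Then Lemma 4.1, the convexity of $\|\cdot\|^2$ and (4) give

$$
\|\mathbf d_t\|_*^2\le\frac1{2K}\|\mathbf y_t-\mathbf z^s\|^2\le\frac1{2K^2}\sum_{j=0}^{K-1}\|\mathbf y_t-\mathbf x_{sK-j}\|^2\le P_t(\mathbf y_t).\tag{12}
$$

**Lemma A.1.** *Let $\mathbf z\in\mathcal Z^o$ be any function of all the samples $\xi_0,\dots,\xi_{T-1}$, and let $\mathbf u_t=\mathbb E_t\mathbf z$. Under the conditions of Theorem 4.2,*

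$$
\mathbb E\big[\eta_t\langle\nabla F(\mathbf y_t),\mathbf y_t-\mathbf z\rangle\big]\le\mathbb E\big[P_t(\mathbf z)-B(\mathbf z,\mathbf x_{t+1})+\psi(\mathbf u_{t+1})-\psi(\mathbf u_t)\big].
$$

*Proof.* Apply (10) to the minimizer $\mathbf x_{t+1}$, then to the minimizer $\mathbf y_t$, and apply (9) to $\mathbf d_t$. For every outcome of the samples,

$$
\eta_t\langle\mathbf g_t,\mathbf x_{t+1}-\mathbf z\rangle\le P_t(\mathbf z)-P_t(\mathbf x_{t+1})-B(\mathbf z,\mathbf x_{t+1}),\tag{13}
$$

$$
\eta_t\langle\nabla F(\mathbf z^s),\mathbf y_t-\mathbf x_{t+1}\rangle\le P_t(\mathbf x_{t+1})-P_t(\mathbf y_t)-B(\mathbf x_{t+1},\mathbf y_t),\tag{14}
$$

$$
\langle\mathbf d_t,\mathbf y_t-\mathbf x_{t+1}\rangle\le\tfrac12\|\mathbf d_t\|_*^2+B(\mathbf x_{t+1},\mathbf y_t).\tag{15}
$$

The left sides add up to $\eta_t\langle\mathbf g_t,\mathbf y_t-\mathbf z\rangle$. This is the usual mirror prox step, and it remains to replace $\mathbf g_t$ by $\nabla F(\mathbf y_t)$.

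By unbiasedness, $\eta_t(\mathbf g_t-\nabla F(\mathbf y_t))=\mathbf d_t-\mathbb E_t\mathbf d_t$, and the pairing of this vector with $\mathbf y_t$ has mean zero. Since $\mathbf d_t$ is determined by $\xi_0,\dots,\xi_t$, the tower rule gives

$$
\mathbb E\langle\mathbf d_t,\mathbf z\rangle=\mathbb E\langle\mathbf d_t,\mathbf u_{t+1}\rangle,
\qquad
\mathbb E\langle\mathbb E_t\mathbf d_t,\mathbf z\rangle=\mathbb E\langle\mathbb E_t\mathbf d_t,\mathbf u_t\rangle=\mathbb E\langle\mathbf d_t,\mathbf u_t\rangle.\tag{16}
$$

The set $\mathcal Z^o$ is convex, so it contains $\mathbf u_t$. By (16) and (9),

$$
\mathbb E\big[\eta_t\langle\nabla F(\mathbf y_t)-\mathbf g_t,\mathbf y_t-\mathbf z\rangle\big]
=\mathbb E\langle\mathbf d_t,\mathbf u_{t+1}-\mathbf u_t\rangle
\le\mathbb E\big[\tfrac12\|\mathbf d_t\|_*^2+B(\mathbf u_{t+1},\mathbf u_t)\big].\tag{17}
$$

Because $\mathbb E_t\mathbf u_{t+1}=\mathbf u_t$, the linear part of $B(\mathbf u_{t+1},\mathbf u_t)$ has mean zero. Thus $\mathbb E B(\mathbf u_{t+1},\mathbf u_t)=\mathbb E[\psi(\mathbf u_{t+1})-\psi(\mathbf u_t)]$.

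Now add (17) to the expectations of (13), (14) and (15). The result is the claimed inequality with the extra term $\mathbb E[\|\mathbf d_t\|_*^2-P_t(\mathbf y_t)]$ on the right. This term is nonpositive by (12). ∎

### A.3 Convergence and Complexity

*Proof of Theorem 4.2.* Let $\mathbf z=(\mathbf w;\mathbf q)$ be as in Lemma A.1, and put $b_j=B(\mathbf z,\mathbf x_j)\ge0$. Since $b_j=b_0\le1$ for $j\le0$,

$$
\sum_{t=0}^{T-1}P_t(\mathbf z)=\Big(1-\frac1K\Big)\sum_{j=0}^{T-1}b_j+\frac1K\sum_{j=1-K}^{T-K}b_j\le2+\sum_{j=1}^Tb_j.\tag{18}
$$

Summing Lemma A.1 over $t$ therefore gives

$$
\mathbb E\sum_{t=0}^{T-1}\eta_t\langle\nabla F(\mathbf y_t),\mathbf y_t-\mathbf z\rangle\le2+\mathbb E\big[\psi(\mathbf u_T)-\psi(\mathbf u_0)\big]\le3.\tag{19}
$$

For any $\mathbf y=(\mathbf w';\mathbf q')\in\mathcal Z$, the convexity of the $R_i$ implies

$$
\langle\nabla F(\mathbf y),\mathbf y-\mathbf z\rangle
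=\sum_iq_i'\langle\nabla R_i(\mathbf w'),\mathbf w'-\mathbf w\rangle+\sum_i(q_i-q_i')R_i(\mathbf w')
\ge F(\mathbf w',\mathbf q)-F(\mathbf w,\mathbf q').
$$

The right side is convex in $\mathbf y$, so (19) and Jensen's inequality yield

$$
\mathbb E\Big[H\big(F(\mathbf w_S,\mathbf q)-F(\mathbf w,\mathbf q_S)\big)\Big]\le3.
$$

The point $\mathbf z\in\mathcal Z^o$ can be chosen separately for each of the finitely many outcomes. Since $F$ is continuous and $\mathcal Z^o$ is dense in $\mathcal Z$, taking the supremum over these choices proves (7).

In the range of (8) we have $H\ge\frac{S\sqrt K}{10L_z}$. Together with $\epsilon(\mathbf z_S)\ge0$, this proves (8). ∎

*Proof of Corollary 4.4.* By (8), it suffices to run $S=\big\lceil\frac{30L_z}{\varepsilon\sqrt K}\big\rceil$ epochs. Each epoch costs $\mathcal O(m\bar n)$ for the full gradient and $\mathcal O(mK)$ for the inner loop. With $K=\Theta(\bar n)$, the total is

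$$
\mathcal O(m\bar nS)=\mathcal O\Big(m\bar n+\frac{m\sqrt{\bar n\ln m}}{\varepsilon}\Big).\qquad∎
$$
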